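# A Short Proof of the Inter-rater Agreement Bounds for Classification with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When several annotators label the same samples, their agreement reveals how often they err. Bucarelli et al. used this to estimate the noise transition matrix, with error bounds that can be computed from the estimate itself. In this work, we: (i) show that their bounds are false as printed; (ii) prove their main theorem in corrected form, for the same estimator and noise model, using one eigenvector and Hoeffding's inequality; and (iii) deduce a corrected generalization bound for the backward loss. Our bound on the transition matrix holds for every sample size.

## 1. Introduction

Methods that correct for label noise need the noise transition matrix $T$, which is rarely known. Bucarelli, Cassano, Siciliano, Mantrach and Silvestri [3] observed that, for symmetric noise, a rescaled inter-annotator agreement (IAA) matrix equals $T^2$. Their estimate $\widehat T$ is the square root of its empirical version, projected onto the admissible transition matrices. Their main theorem [3, Theorem 4.3] bounds the errors of $\widehat T$ and $\widehat T^{-1}$ through the observable quantity $\lambda_{\min}(\widehat T)$. Their generalization bound [3, Theorem 4.6] is derived from it.

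The proof in [3] is the only one we know. It differentiates the matrix square root, solves a Sylvester equation with Kronecker products, and applies the mean value inequality. It then exchanges true and estimated eigenvalues by Weyl's inequalities, and inverts the resulting bound under a condition on the sample size.

**Motivation and Contributions:** We look for an argument that avoids these steps. The printed statements turn out to be false, so we do not prove them verbatim. Our contributions are:

- i- a short deterministic lemma that replaces all the steps above and gives the main theorem in corrected form (Theorem 4.2);
- ii- a corrected generalization bound (Theorem 4.4);
- iii- counterexamples showing that each of the three places where we alter the main theorem needs altering (Proposition 5.1).

The entire proof of the main theorem is Appendix A.1.

## 2. Related works

We draw on three areas: i) noise rate estimation, ii) matrix square roots and iii) loss correction.

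**Noise Rate Estimation** Estimating error rates from repeated labels goes back to [4]. In [7] the authors identify confusion matrices from pairwise co-occurrences. The recent work [5] obtains finite-sample guarantees for a different estimator, based on selective classification. The closest work is [3]. From it we take the model, the estimator, the entrywise use of Hoeffding's inequality, and the remark that projecting costs a constant factor.

**Matrix Square Roots** The square root is Lipschitz away from singular matrices [12, 15] and $\frac12$-Hölder on all positive semidefinite matrices [1, Section X.1]. We reprove the forms we need by testing on an extreme eigenvector, which is a folklore argument. Our observation is that the sum of these two estimates is exactly what controls the smallest eigenvalue *after* projection.

**Loss Correction** The backward loss and its unbiasedness are due to [10, 11]. We analyze it with the standard Rademacher tools [8, 9], which play no role in the main theorem.

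## 3. Problem formulation

### 3.1. Notation

There are $C\ge2$ classes, identified with the canonical vectors $e_1,\dots,e_C$, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. For symmetric $A$, the matrix $A_+$ is obtained by setting its negative eigenvalues to zero. Given a sample size $n$ and $\delta\in(0,1)$, let

$$\tau=\sqrt{\frac1{2n}\ln\frac{2C^2}{\delta}}.$$

### 3.2. Background

We have $n$ iid samples. The $k$-th consists of features $x_k$, a hidden label $y_k$, and labels $y_{1,k},\dots,y_{H,k}$ from $H\ge2$ annotators. The assumptions are those of [3].

**Assumption 1.** *Given the features and $y=e_i$, the annotators answer independently, each choosing $e_j$ with probability $T_{ij}$. The matrix $T$ is symmetric and $T_{ii}>\frac12$ for all $i$.*

**Assumption 2.** *The vector $\nu$ of class probabilities is positive and known, and $D=\operatorname{diag}(\nu)$ satisfies $D^{1/2}T=TD^{1/2}$.*

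The empirical IAA matrix is

$$\widehat M=\frac1n\sum_{k=1}^n Z_k,\qquad Z_k=\frac1{H(H-1)}\sum_{a\ne b}y_{a,k}\,y_{b,k}^\top .$$

Conditioning on the true label gives $M:=\mathbb E Z_k=TDT$. By commutativity, $\widehat A=D^{-1/2}\widehat MD^{-1/2}$ satisfies

$$\widehat A-T^2=D^{-1/2}(\widehat M-M)D^{-1/2}.\tag{1}$$

Let $\mathcal K$ be the set of symmetric stochastic matrices with diagonal entries at least $\frac12$. By diagonal dominance, $0\preceq B\preceq I$ for all $B\in\mathcal K$, and $T$ is invertible. The estimator is

$$\widehat T\in\operatorname*{argmin}_{B\in\mathcal K}\big\|B-(\widehat A_+)^{1/2}\big\|,\tag{2}$$

with ties broken by any fixed rule. This is [3, Eq. (14)] whenever the square root there is real, and the positive part makes it defined on every sample. We put

$$d=\lambda_{\min}(D),\qquad\hat\lambda=\lambda_{\min}(\widehat T).$$

Bounds that divide by $\hat\lambda$ assert nothing when $\hat\lambda=0$.

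### 3.3. Objective

As printed, Theorem 4.3 of [3] states that with probability at least $1-\delta$

$$\|T-\widehat T\|\le\frac{C(\sqrt C+1)\lambda_{\max}(D)}{\hat\lambda}\,\tau,\tag{3a}$$

$$\|T^{-1}-\widehat T^{-1}\|\le\frac{9C(\sqrt C+1)\lambda_{\max}(D)}{\hat\lambda^2}\,\tau,\tag{3b}$$

provided that

$$n>\frac{C^2(\sqrt C+1)^2\ln^2(2C^2)}{2\hat\lambda^2}.\tag{4}$$

In the notation of Section 4.2, Theorem 4.6 of [3] bounds the excess risk by

$$\left[2L\hat\lambda^2+\frac{\mu d}{\hat\lambda^2}\sqrt{\frac1n\ln\frac{4C}\delta}\right]\mathfrak R_n(\mathcal F)\,g(C),\qquad g(C)=6C^2(\sqrt C+1).\tag{5}$$

We want valid versions of these bounds whose right-hand sides still do not involve the unknown $T$.

## 4. Main Results

We first bound the estimation error and then turn to learning.

### 4.1. Estimation of the noise transition matrix

One lemma handles both the square root and the projection.

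**Lemma 4.1.** *Let $A,B,T$ be symmetric matrices with $T\succeq0$, and let $S=(A_+)^{1/2}$. If $\|B-S\|\le\|T-S\|$, then*

$$\lambda_{\min}(B)\,\|B-T\|\le4\,\|A-T^2\|.$$

**Theorem 4.2** (Main theorem of [3], corrected)**.** *Let*

$$K_C=\min\{C(\sqrt C+1),\,2(C+1)\},\qquad\varepsilon=K_C\,\lambda_{\max}(D^{-1})\,\tau.$$

*For every $n$, with probability at least $1-\delta$, all of the following hold:*

$$\|T-\widehat T\|\le\varepsilon/\hat\lambda,\tag{6a}$$

$$\|T\widehat T^{-1}-I\|\le\varepsilon/\hat\lambda^2,\tag{6b}$$

$$\|T^{-1}-\widehat T^{-1}\|\le2\varepsilon/\hat\lambda^3\quad\text{if }\hat\lambda^2\ge2\varepsilon.\tag{6c}$$

*Proof.* Both results are proved in Appendix A.1. □

There are three corrections to the printed statement.

1. The factor $\lambda_{\max}(D)$ becomes $\lambda_{\max}(D^{-1})$. Appendix C.3 of [3] uses Eq. (1) with $D^{1/2}$ in place of $D^{-1/2}$.
2. The bound on the inverse has $\hat\lambda^3$ in place of $\hat\lambda^2$. The tail estimate [3, Eq. (48)] corresponds to the still weaker $\hat\lambda^4$.
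3. The sample size condition for the inverse depends on $\delta$ and $D$.

In the other respects the theorem is at least as strong as the printed one. Eq. (6a) has no condition on $n$. The constant $K_C$ never exceeds $C(\sqrt C+1)$ and grows only linearly in $C$.

A finer concentration inequality can be inserted in the same proof.

**Proposition 4.3.** *Theorem 4.2 also holds with $\varepsilon=6\sqrt{\ln(2C/\delta)/(nd)}$.*

*Proof.* See Appendix A.2. □

For balanced classes, where $d=1/C$, this recovers the printed bound (3a) up to the absolute factor $6\sqrt2$, for all $n$. By Proposition 5.1(i), the order $d^{-1/2}$ cannot be improved.

### 4.2. Generalization gap bounds

Let $\mathcal F$ be a class of functions with values in $[0,1]^C$. Let the loss $\ell(t,y)\in[0,\mu]$ be $L$-Lipschitz in $t$, and write $\boldsymbol\ell(t)=(\ell(t,e_j))_{j\le C}$. Each sample has a training label $\tilde y_k$ with $\mathbb E[\tilde y_k\mid x_k,y_k]=Ty_k$. It may be one of the annotations used to compute $\widehat T$.

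The clean risk and the empirical backward risk are

$$R(f)=\mathbb E\,\ell(f(x),y),\qquad\widehat R(f)=\frac1n\sum_k\tilde y_k^\top\widehat T^{-1}\boldsymbol\ell(f(x_k)).$$

The complexity of a vector-valued class is left undefined in [3]. We use the usual

$$\mathfrak R_n(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{k,j}\sigma_{kj}f_j(x_k),$$

where the $\sigma_{kj}$ are independent uniform signs. Suprema are assumed measurable.

**Theorem 4.4.** *Take $\varepsilon$ from Theorem 4.2 or from Proposition 4.3. For every $n$, with probability at least $1-2\delta$,*

$$\sup_{f\in\mathcal F}|\widehat R(f)-R(f)|\le G:=\frac{C^{3/2}}{\hat\lambda}\Big(2\sqrt2L\,\mathfrak R_n(\mathcal F)+\mu\tau\Big)+\frac{\sqrt C\mu\varepsilon}{2\hat\lambda^2},$$

*and every minimizer $\hat f$ of $\widehat R$ satisfies $R(\hat f)-\inf_{\mathcal F}R\le2G$.*

*Proof.* See Appendix A.3, which also treats aggregated labels. □

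The proof uses (6b), so it needs neither $T^{-1}$ nor a sample size condition.

## 5. Necessity of the corrections

The following failures occur with two annotators and any tie-breaking rule. They persist if the bounds are required only on samples satisfying (4).

**Proposition 5.1.**

*(i) Let $\nu=(d,d,1-2d)$ with $d\le\frac13$. Suppose that, for all large $n$ and all admissible $T$, we have $\|T-\widehat T\|\le c/(\hat\lambda\sqrt n)$ with probability at least $0.99$. Then $c\ge1/(8\sqrt d)$. In particular, (3a) is false.*

*(ii) For three balanced classes, no bound $\|T^{-1}-\widehat T^{-1}\|\le c/(\hat\lambda^p\sqrt n)$ with $0\le p<3$ holds in this sense. In particular, (3b) is false.*

*(iii) Under (4) alone, no finite function of $C,D,n,\delta,\hat\lambda$ bounds $\|T^{-1}-\widehat T^{-1}\|$ with probability $1-\delta$ for all $T$ and $\delta$.*

*(iv) The excess risk bound (5), read as holding with probability $1-\delta$, is false.*

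*Proof.* See Appendix A.4. □

## 6. Concluding remarks

The estimator of [3] does admit error bounds in terms of known quantities, as its authors intended. Once the statement is corrected, a single eigenvector reduces it to scalar concentration. The same lemma also removes the commutativity hypothesis, for a modified estimator (Appendix B).

**Limitations** We still require identical annotators, a symmetric $T$ and a known $D$. We do not claim that the numerical constants, or the dependence on $C$ in Theorem 4.4, are optimal.

# Supplementary Materials

## A. Proofs

### A.1. Proof of Lemma 4.1 and Theorem 4.2: the estimation error

*Proof of Lemma 4.1.* Put $r=\|S-T\|$, $m=\lambda_{\min}(S)\ge0$ and $\eta=\|A-T^2\|$. Since $\|B-S\|\le r$, we have $\|B-T\|\le2r$ and $\lambda_{\min}(B)\le m+r$. It therefore suffices to show that $mr+r^2\le2\eta$.

Take a unit vector $v$ with $(S-T)v=\pm rv$. The identity $S^2-T^2=S(S-T)+(S-T)T$ gives

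$$\|S^2-T^2\|\ge|v^\top(S^2-T^2)v|=r\,(v^\top Sv+v^\top Tv)\ge r\max\{m,r\}.\tag{7}$$

For the last step, the two terms in parentheses are nonnegative, the first is at least $m$, and they differ by $r$.

If $A\succeq0$, then $S^2=A$, so (7) bounds both $mr$ and $r^2$ by $\eta$. Otherwise $m=0$. In that case $A\succeq T^2-\eta I\succeq-\eta I$ gives $\|S^2-A\|\le\eta$, so (7) yields $r^2\le2\eta$. □

*Proof of Theorem 4.2.* Hoeffding's inequality [6] says that an average of $n$ independent variables in $[0,b]$ deviates from its mean by more than $b\tau$ with probability at most $2e^{-2n\tau^2}=\delta/C^2$.

Each $Z_k$ is symmetric, with nonnegative entries summing to one. Its off-diagonal entries are thus at most $\frac12$. By a union bound, with probability at least $1-\delta$ the matrix $\Delta=\widehat M-M$ has $|\Delta_{ii}|\le\tau$ and $|\Delta_{ij}|\le\tau/2$ for all $i\ne j$. On this event

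$$4\|\Delta\|\le K_C\,\tau.\tag{8}$$

Indeed, the norm of a symmetric matrix is at most its largest absolute row sum, here at most $(C+1)\tau/2$. This proves (8) for $C\ge3$. For $C=2$, the vector $(\Delta_{11},\Delta_{22},2\Delta_{12})\in[-\tau,\tau]^3$ has sum zero, so it is a convex combination of permutations of $(\tau,-\tau,0)$. The corresponding matrices have norm $\tau$ or $(1+\sqrt2)\tau/2=K_2\tau/4$.

As $T\in\mathcal K$, definition (2) lets us apply Lemma 4.1 with $A=\widehat A$ and $B=\widehat T$. By (1) and (8),

$$\hat\lambda\,\|T-\widehat T\|\le4\|\widehat A-T^2\|\le4\|\Delta\|/d\le\varepsilon.$$

This is (6a), and (6b) follows from $T\widehat T^{-1}-I=(T-\widehat T)\widehat T^{-1}$. If $\hat\lambda^2\ge2\varepsilon$, then (6a) gives $\lambda_{\min}(T)\ge\hat\lambda/2$. Now (6c) follows from $\widehat T^{-1}-T^{-1}=T^{-1}(T\widehat T^{-1}-I)$. □

### A.2. Proof of Proposition 4.3

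We use the matrix Bernstein inequality [13, Theorem 1.4], applied with both signs. For iid centered symmetric $C\times C$ matrices with $\|Y_k\|\le b$ and $\|\mathbb EY_k^2\|\le s$, it gives

$$\mathbb P\Big(\Big\|\frac1n\sum_kY_k\Big\|\ge t\Big)\le2C\exp\Big(-\frac{nt^2/2}{s+bt/3}\Big).$$

*Proof.* It suffices to prove (6a). We may assume $\varepsilon\le1$, since $\hat\lambda\|T-\widehat T\|\le1$ always holds.

The matrix $X_k=D^{-1/2}Z_kD^{-1/2}$ is an average of matrices $u_au_b^\top$, where $u_a=D^{-1/2}y_{a,k}$ and $\|u_a\|^2\le1/d$. Each annotation has law $T\nu=DT\mathbf 1=\nu$, so $\mathbb Eu_bu_b^\top=I$. By convexity, for every unit vector $v$,

$$\mathbb E\|X_kv\|^2\le\mathbb E\big[\|u_1\|^2(u_2^\top v)^2\big]\le1/d.$$

For $Y_k=X_k-T^2$ we can thus take $s=1/d$ and $b=3/(2d)\ge1/d+1$. With $t=\varepsilon/4$ we have $s+bt/3\le9/(8d)$. Hence

$$\mathbb P\big(4\|\widehat A-T^2\|\ge\varepsilon\big)\le2Ce^{-nd\varepsilon^2/36}=\delta,$$

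and Lemma 4.1 finishes the proof. □

### A.3. Proof of Theorem 4.4: the generalization gap

We use two standard facts, with $\widehat{\mathbb E}$ denoting the average over an iid sample $z_1,\dots,z_n$.

- For a class of functions $q$ with values in $[0,\mu]$, each of the two quantities $\sup_q\pm(\widehat{\mathbb E}q-\mathbb Eq)$ exceeds $\frac2n\mathbb E\sup_q\sum_k\sigma_kq(z_k)+\mu t$ with probability at most $e^{-2nt^2}$ [9, Theorem 3.3].
- If $h_1,\dots,h_n$ are $L$-Lipschitz, then $\mathbb E_\sigma\sup_f\sum_k\sigma_kh_k(f(x_k))\le\sqrt2L\,\mathbb E_\sigma\sup_f\sum_{k,j}\sigma_{kj}f_j(x_k)$ [8, Corollary 4].

*Proof.* Define $q_f^{ij}(x,\tilde y)=(e_i^\top\tilde y)\,\ell(f(x),e_j)$. These functions do not depend on $\widehat T$. By the two facts and a union bound over $2C^2$ events, with probability at least $1-\delta$,

$$|\widehat{\mathbb E}q_f^{ij}-\mathbb Eq_f^{ij}|\le\rho:=2\sqrt2L\,\mathfrak R_n(\mathcal F)+\mu\tau\qquad\text{for all }f,i,j.$$

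Since $\mathbb E[\tilde y\mid x,y]=Ty$, every fixed matrix $W$ satisfies

$$\sum_{i,j}W_{ij}\widehat{\mathbb E}q_f^{ij}-R(f)=\sum_{i,j}W_{ij}\big(\widehat{\mathbb E}q_f^{ij}-\mathbb Eq_f^{ij}\big)+\mathbb E\big[y^\top(TW-I)\boldsymbol\ell(f(x))\big].$$

Evaluate this identity at $W=\widehat T^{-1}$, where the left side is $\widehat R(f)-R(f)$. The first term on the right has absolute value at most

$$\rho\sum_{i,j}|W_{ij}|\le\rho\,C\|W\|_F\le\rho\,C^{3/2}/\hat\lambda.$$

In the second term $(TW-I)\mathbf 1=0$, so we may replace $\boldsymbol\ell$ by $\boldsymbol\ell-\frac\mu2\mathbf 1$, whose norm is at most $\sqrt C\mu/2$. On the event (6b), this term has absolute value at most $\sqrt C\mu\varepsilon/(2\hat\lambda^2)$. This proves the uniform bound.

Finally, $R(\hat f)\le\widehat R(\hat f)+G\le\widehat R(f)+G\le R(f)+2G$ for all $f\in\mathcal F$. □

**Remark 1.** Suppose that $\tilde y$ is an aggregated label with invertible transition matrix $\Gamma$, estimated by an invertible stochastic matrix $\widehat\Gamma$. Take $W=\widehat\Gamma^{-1}$. Then $y^\top(\Gamma W-I)=y^\top\Gamma(W-\Gamma^{-1})$ and $\|\Gamma^\top y\|\le1$, so the same proof gives

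$$G=C^{3/2}\|\widehat\Gamma^{-1}\|\,\rho+\tfrac12\sqrt C\mu\,\|\widehat\Gamma^{-1}-\Gamma^{-1}\|.$$

In the setting of [3], where $\Gamma^{-1}=\phi(T^{-1})$ and $\widehat\Gamma^{-1}=\phi(\widehat T^{-1})$ for a Lipschitz map $\phi$, Eq. (6c) bounds the last norm.

### A.4. Proof of Proposition 5.1: the counterexamples

We use Le Cam's two-point method. The Bretagnolle–Huber inequality ([2]; [14, Lemma 2.6]) states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(Q\|P)}$ for every event $E$. Consequently,

$$P(E_0)\ge1-\delta,\ \ Q(E_1)\ge1-\delta\quad\Longrightarrow\quad P(E_0\cap E_1)\ge\tfrac12e^{-\mathrm{KL}(Q\|P)}-2\delta.\tag{9}$$

We also use $\mathrm{KL}\le\chi^2$. For fixed $T$ and $D$, we have $\hat\lambda\to\lambda_{\min}(T)$ in probability, because $\widehat A\to T^2$ and $\|\widehat T-T\|\le2\|(\widehat A_+)^{1/2}-T\|$.

*Proof of (i) and (ii).* For $\nu=(d,d,1-2d)$ and $\theta\in(0,1]$, the matrix

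$$T_\theta=\begin{pmatrix}\frac{1+\theta}2&\frac{1-\theta}2&0\\[2pt]\frac{1-\theta}2&\frac{1+\theta}2&0\\[2pt]0&0&1\end{pmatrix}$$

satisfies both assumptions. Its eigenvalues are $1,1,\theta$, with eigenvectors independent of $\theta$. A pair of annotations has law $DT_{\theta^2}$.

Fix $\theta\le\frac12$ and, for large $n$, let $\theta_n=(\theta^2+(nd)^{-1/2})^{1/2}$. Let $P$ and $Q$ be the laws of the $n$ annotation pairs under $T_\theta$ and $T_{\theta_n}$. Computing $\chi^2$ for one pair gives

$$\mathrm{KL}(Q\|P)\le n\,\frac{2d(\theta_n^2-\theta^2)^2}{1-\theta^4}<3.$$

For $\delta=0.01$, the right side of (9) is therefore bounded away from zero. Hence, for all large $n$, some sample has $\hat\lambda\ge\theta/2$, satisfies (4), and obeys the claimed bound for both matrices. In the two cases, the triangle inequality gives respectively

$$\theta_n-\theta\le\frac{4c}{\theta\sqrt n},\qquad\frac1\theta-\frac1{\theta_n}\le\frac{2c\,(2/\theta)^p}{\sqrt n}.$$

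Now $\sqrt n(\theta_n-\theta)\to1/(2\theta\sqrt d)$. The first inequality yields $c\ge1/(8\sqrt d)$. Since (3a) has $c<16$ for $C=3$ and $\delta=0.01$, it fails at $d=10^{-5}$.

With $d=\frac13$, the second inequality yields $\sqrt3/(2\theta^3)\le2c(2/\theta)^p$. For $p<3$ this fails as $\theta\to0$. □

*Proof of (iii).* Take $d=\frac13$ and a multiple $n$ of $3$ that satisfies (4) with $\hat\lambda=1$. Fix a sample on which the annotators always agree and choose each class equally often. It gives $\widehat T=I$, and it has probability at least $6^{-n}$ under every $T_\theta$. For $\delta<6^{-n}$ the bound must hold on this sample. However, $\|T_\theta^{-1}-I\|=1/\theta-1$ is unbounded. □

*Proof of (iv).* Let $C=2$ and let $T$ be the upper left block of $T_\theta$. Fix $b>0$ and put $\beta=b/\sqrt n$. Let $x$ be uniform on $\{e_1,e_2\}$, and let $y=x$ with probability $(1+\beta)/2$ under $P$ and $(1-\beta)/2$ under $Q$. In both cases $D=I/2$.

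Take $\mathcal F=\{x\mapsto x,\ x\mapsto\mathbf 1-x\}$ and $\ell(t,y)=\|t-y\|/\sqrt2$. Then $\mathfrak R_n(\mathcal F)\le2/\sqrt n$, and each function has excess risk $\beta$ under one of the two laws. The annotation channel is the same under both, so for large $n$

$$\mathrm{KL}(Q\|P)\le\frac{4n\beta^2}{1-\beta^2}\le5b^2.$$

Suppose that (5) holds with $\delta=\frac18e^{-5b^2}$. By (9), for all large $n$ some sample with $\theta/2\le\hat\lambda\le2\theta$ obeys it under both laws. Hence

$$\frac b{\sqrt n}\le\big(8L\theta^2+O(n^{-1/2})\big)\frac{2g(2)}{\sqrt n},$$

which forces $b\le16L\theta^2g(2)$. This fails for small $\theta$ at fixed $b$, and for large $b$ at fixed $\theta$. Only $\mathfrak R_n(\mathcal F)=O(n^{-1/2})$ matters here, so the failure does not depend on how the complexity is normalized. □

## B. Removing the hypothesis of commutativity

Without commutativity we still have $(D^{1/2}TD^{1/2})^2=D^{1/2}MD^{1/2}$. This is the classical way of solving the Riccati equation $TDT=M$. Put $A=D^{1/2}\widehat MD^{1/2}$, and redefine $\widehat T$ as a minimizer over $B\in\mathcal K$ of $\|D^{1/2}BD^{1/2}-(A_+)^{1/2}\|$.

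Lemma 4.1, applied to $A$, $D^{1/2}\widehat TD^{1/2}$ and $D^{1/2}TD^{1/2}$, gives

$$d^2\,\hat\lambda\,\|\widehat T-T\|\le4\lambda_{\max}(D)\,\|\widehat M-M\|.$$

The proof of (8) did not use commutativity. Theorems 4.2 and 4.4 therefore hold for this estimator and any positive $\nu$, with $\varepsilon=K_C\,\lambda_{\max}(D)\,\tau/d^2$.
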